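# Sharp convergence results for a hybrid Dai-Liao algorithm on polynomials with bounded level sets

Claude

*Autonomous unpublished manuscript*

**Abstract:** The hybrid Dai-Liao method hDL⁺ of Mehamdia et al. is a conjugate gradient (CG) method designed for training neural networks. Its convergence theorem asserts that $\liminf\|g_k\|=0$ for a function with a bounded level set and a Lipschitz gradient. The proof needs a bounded Dai-Liao parameter $t_k$. For bounded $t_k$, we remove both assumptions and prove an $O(\varepsilon^{-2})$ iteration bound for every $C^1$ function that is bounded below. If the level set is bounded, we also obtain $\lim\|g_k\|=0$.

We then treat the possibly unbounded choice $t_k=\theta\|y_k\|^2/s_k^Ty_k$, $\theta>1/4$, on polynomials with a bounded level set. For a strong Wolfe constant $\sigma\le1/3$, the relation $\liminf\|g_k\|=0$ holds on all such quartics, for all Armijo constants, if and only if $\theta\le(1+\sigma)/(\sigma(1-\sigma))$. In degree six it can fail for every $\theta$ and $\sigma$ when the Armijo constant is below $1/3$. For degree at most $p$, with $p\ge6$ even, the worst value of $\liminf\|g_k\|/\limsup\|g_k\|$ has exact order $\sigma^{1/\lceil p/4\rceil}$ as $\sigma\to0$.

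**Keywords:** conjugate gradient method; Dai-Liao method; global convergence; strong Wolfe line search; polynomial optimization

**Mathematics Subject Classification:** 65K05, 90C26, 90C30

## 1. Introduction

Neural networks for medical diagnosis are trained by minimizing nonconvex functions of many variables, and CG methods suit this task because they store only a few vectors. Mehamdia et al. [10] introduced the hDL⁺ method and applied it to breast cancer and electrocardiogram data. Their main result [10, Theorem 5.1] states that $\liminf\|g_k\|=0$ when the level set is bounded and the gradient is Lipschitz continuous.

The algorithm in [10] bounds its parameter $t_k$ only from below, but the proofs of Lemmas 5.2 and 5.4 there also use an upper bound $T$. The choice $t_k=\|y_k\|^2/s_k^Ty_k$ made in the experiments need not be bounded on a nonconvex function. The CG parameter $\beta_k$ can then stay negative and bounded away from zero along a subsequence.

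Negative parameters are a known difficulty. Powell [12] showed that the Polak-Ribière method can cycle among nonstationary points. Gilbert and Nocedal [7] obtained convergence by requiring $\beta_k\ge0$, and Dai et al. [3] showed that this requirement cannot simply be deleted. Dai and Liao [5] allowed a negative term with a constant parameter $t$. Hager and Zhang [8] and Dai and Kou [4] took $t_k$ proportional to $\|y_k\|^2/s_k^Ty_k$, and they truncated $\beta_k$ from below in their nonconvex theorems. Nonconvex iteration bounds have been obtained by adding restarts [1, 11].

In this work we analyze hDL⁺ with no additional truncation and no restart.

- For bounded $t_k$, we strengthen both the hypotheses and the conclusion of [10, Theorem 5.1]. An $O(\varepsilon^{-2})$ bound holds for every $C^1$ function bounded below, and the gradients tend to zero if the level set is bounded (Theorem 5.1).
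- For an explicit range of unbounded parameters, including the choice used in [10], we prove $\liminf\|g_k\|=0$ on every quartic with a bounded level set (Theorem 5.2).
- For polynomial and analytic functions with a bounded level set, we bound the attainable accuracy by a power of the line search constant (Theorem 5.3).
- We show that the degree four, the parameter threshold for $\sigma\le1/3$, and the power for polynomials are all optimal (Theorem 6.1). In particular, [10, Theorem 5.1] is false without its unstated bound on $t_k$.

Section 2 describes the objective functions, and Section 3 recalls the CG framework. Section 4 presents the algorithm and its descent property. Convergence is studied in Section 5 and sharpness in Section 6. Section 7 concludes.

## 2. Neural network training and the tangency index

Let $x\in\mathbb R^n$ collect the weights and biases of a network, and let $f(x)$ be its squared training error plus a positive multiple of $\|x\|^2$. Then the level set
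$$S=\{x\in\mathbb R^n: f(x)\le f(x_0)\}$$
is bounded. With sigmoid activations, $f$ is real analytic. For a linear network with $L$ weight layers, $f$ is a polynomial of degree at most $2L$.

For any $C^1$ function $f$, consider sets of points of $S$ that lie on one line, have the same value of $f$, and have gradients orthogonal to that line. We call the supremum of the sizes of these sets the *tangency index* of $f$.

**Lemma 2.1.** *Let $S$ be bounded. If $f$ is a polynomial of degree at most $p$, its tangency index is at most $p/2$. If $f$ is real analytic on $\mathbb R^n$, its tangency index is finite.*

*Proof.* For $x\in S$ and a unit vector $u$, the function $\psi(\tau)=f(x+\tau u)-f(x)$ is not identically zero, because $S$ contains no line. The points being counted correspond to multiple zeros of such a function. This proves the first claim.

For the second, suppose that pairs $(x_i,u_i)$ give functions $\psi_i$ with at least $i$ zeros. These zeros lie in $I=[-\operatorname{diam}S,\operatorname{diam}S]$. We may assume that $(x_i,u_i)\to(x,u)$. Since the limit $\psi$ is analytic and nonzero, $I$ is covered by finitely many intervals on each of which some derivative $\psi^{(q)}$, $q\ge0$, is bounded away from zero. By Rolle's theorem, $\psi_i$ has at most $q$ zeros in that interval for large $i$, a contradiction. □

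## 3. Conjugate gradient methods

Throughout, $f:\mathbb R^n\to\mathbb R$ is continuously differentiable and $f^*=\inf f>-\infty$. Write $g_k=\nabla f(x_k)$, $s_k=x_{k+1}-x_k$, $y_k=g_{k+1}-g_k$ and $(a)_+=\max\{a,0\}$. A CG method sets
$$x_{k+1}=x_k+\alpha_kd_k,\qquad d_0=-g_0,\qquad d_{k+1}=-g_{k+1}+\beta_kd_k. \tag{3.1}$$
The step $\alpha_k>0$ satisfies the strong Wolfe conditions
$$f(x_{k+1})\le f(x_k)+\delta\alpha_kg_k^Td_k,\qquad |g_{k+1}^Td_k|\le-\sigma g_k^Td_k, \tag{3.2}$$
where $0<\delta<\sigma<1$. The Dai-Liao parameter [5] is $\beta_k=(g_{k+1}^Ty_k-t_kg_{k+1}^Ts_k)/d_k^Ty_k$. With
$$t_k=\theta\,\frac{\|y_k\|^2}{s_k^Ty_k},\qquad \theta>\frac14, \tag{3.3}$$
it gives the untruncated Dai-Kou method for $\theta=1$ and the untruncated Hager-Zhang method for $\theta=2$.

We use the notation
$$a_k=-g_k^Td_k,\qquad r_k=\frac{g_{k+1}^Td_k}{a_k},\qquad w_k=\frac{r_k}{1+r_k},\qquad \hat\sigma=\frac{\sigma}{1-\sigma}.$$
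If $a_k>0$, then $|r_k|\le\sigma$, $-\hat\sigma\le w_k\le\sigma/(1+\sigma)$, and
$$d_k^Ty_k=(1+r_k)a_k=\frac{a_k}{1-w_k},\qquad g_{k+1}^Ts_k=w_ks_k^Ty_k,\qquad a_{k+1}=\|g_{k+1}\|^2-w_k\beta_kd_k^Ty_k. \tag{3.4}$$

## 4. The hybrid conjugate gradient algorithm

### 4.1. The conjugate gradient formula and associated algorithm

Fix $\mu\ge0$ and $\varsigma\ge1$, and put
$$\Phi_k=\frac{|g_{k+1}^Tg_k|\,g_{k+1}^Tg_k}{\|g_k\|^2},\qquad \rho_k=1-\min\Big\{0,\frac{\varsigma\Phi_k}{\|g_{k+1}\|^2}\Big\}.$$
By (3.4), the hDL⁺ formula [10, (4.1)] can be written as
$$\beta_k=\frac{b_k-w_kt_ks_k^Ty_k}{D_k}. \tag{4.1}$$
The *first branch* applies if $r_k\le0$ or $d_k^Ty_k\le\|g_k\|^2$. It uses
$$b_k=\frac{1-|r_k|}{\rho_k}\big(\|g_{k+1}\|^2-(\Phi_k)_+\big),\qquad D_k=\max\{\|g_k\|^2,d_k^Ty_k\}+\mu|g_{k+1}^Td_k|.$$
Otherwise the *second branch* applies, with $b_k=(g_{k+1}^Ty_k)_+$ and $D_k=d_k^Ty_k$.

We allow any $t_k$ such that
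$$\varpi\frac{\|y_k\|^2}{s_k^Ty_k}\le t_k\le\Theta\frac{\|y_k\|^2}{s_k^Ty_k}+T, \tag{4.2}$$
where $\varpi>1/4$ and $\Theta,T\ge0$ are constants. The proof in [10] concerns $\Theta=0$, whereas (3.3) corresponds to $\varpi=\Theta=\theta$.

**Algorithm 1: The hDL⁺ algorithm**

- **Step 0:** Choose $x_0$ and set $d_0=-g_0$, $k=0$.
- **Step 1:** If $g_k=0$, stop.
- **Step 2:** Take any $\alpha_k>0$ satisfying (3.2) and set $x_{k+1}=x_k+\alpha_kd_k$.
- **Step 3:** If $g_{k+1}\ne0$, choose $t_k$ as in (4.2) and compute $d_{k+1}$ from (4.1) and (3.1).
- **Step 4:** Increase $k$ by one and return to Step 1.

All asymptotic statements refer to runs that do not stop.

### 4.2. The sufficient descent property

**Lemma 4.1.** *In both branches, $0\le b_k\le\|g_{k+1}\|\|y_k\|$ and $D_k\ge\max\{\|g_k\|^2,d_k^Ty_k\}$.*

*Proof.* Only the bound on $b_k$ in the first branch needs an argument. If $g_{k+1}^Tg_k<0$, then $b_k\le\|g_{k+1}\|^2$ and $\|g_{k+1}\|\le\|y_k\|$. Otherwise $\|g_{k+1}\|^2-\Phi_k$ is the squared distance from $g_{k+1}$ to the span of $g_k$. This distance is at most both $\|g_{k+1}\|$ and $\|y_k\|$. □

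The next result is [10, Theorem 4.1]. We include its short proof.

**Theorem 4.1.** *For all $k$, we have $a_k\ge\phi\|g_k\|^2$, where $\phi=1-1/(4\varpi)$.*

*Proof.* The claim holds for $k=0$. Assume it for $k$, and use the last identity in (3.4).

*Case (i):* $r_k\le0$. Then $\beta_k\ge0$, so $a_{k+1}\ge\|g_{k+1}\|^2$.

*Case (ii):* $r_k>0$ and $(1+r_k)a_k\le\|g_k\|^2$. Then $\beta_k\le\|g_{k+1}\|^2/\|g_k\|^2$ and $0<w_kd_k^Ty_k=r_ka_k\le(1-\phi)\|g_k\|^2$.

*Case (iii):* the second branch applies. Then
$$w_k\beta_kd_k^Ty_k\le|w_k|\|g_{k+1}\|\|y_k\|-\varpi w_k^2\|y_k\|^2\le\frac{\|g_{k+1}\|^2}{4\varpi}.$$
In each case $a_{k+1}\ge\phi\|g_{k+1}\|^2$. □

Consequently, the iterates remain in $S$, and (3.2) gives
$$\sum_k\alpha_ka_k\le\frac{f(x_0)-f^*}{\delta},\qquad \sum_ks_k^Ty_k<\infty. \tag{4.3}$$

## 5. Global convergence

We invoke the following assumption only where it is stated.

**Assumption 1.** *The level set $S$ is bounded.*

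### 5.1. Bounded parameters

**Theorem 5.1.** *Let $\Theta=0$, so that $t_k\le T$.*

*(i) If $\|g_k\|\ge\varepsilon>0$ for $0\le k\le N$, then $N\le CT(f(x_0)-f^*)\varepsilon^{-2}$, where $C$ depends only on $\delta,\sigma,\varpi$. In particular, $\liminf\|g_k\|=0$.*

*(ii) Under Assumption 1, $\sum_k\|g_k\|^4<\infty$. In particular, $\lim\|g_k\|=0$.*

*Proof.* Put $K=T/\varpi$, $A_k=K\alpha_k$ and $c_1=(1-\sigma)\phi$. By (4.2), $\|y_k\|^2\le A_kd_k^Ty_k$. Hence
$$\|y_k\|\le A_k\|d_k\|,\qquad c_1\|g_k\|^2\le d_k^Ty_k\le A_k\|d_k\|^2. \tag{5.1}$$
Lemma 4.1 gives $\|g_k\|^2\le D_k$ and $\|y_k\|^2\le A_kD_k$. Using $\|g_{k+1}\|\le\|g_k\|+\|y_k\|$, we obtain
$$|\beta_k|\le\sqrt{A_k}+(1+\hat\sigma\varpi)A_k,\qquad \frac{\|g_{k+1}\|}{\|d_k\|}\le\sqrt{A_k/c_1}+A_k.$$
By Young's inequality, the sum of the two right-hand sides is at most $\frac12+C_1A_k$, with $C_1=C_1(\sigma,\varpi)$.

(i) It follows that $\|d_{k+1}\|\le\exp(C_1A_k-\frac12)\|d_k\|$. Therefore
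$$\phi\varepsilon\le\|d_N\|\le\|g_0\|\exp\Big(C_1\sum_{k<N}A_k-\frac N2\Big).$$
Let $N\ge1$ and $E=K(f(x_0)-f^*)/\delta$. By (4.3), $\sum_{k<N}A_k\le E/(\phi\varepsilon^2)$. By (5.1), $c_1\|g_0\|^2\le A_0a_0\le E$. Thus
$$N\le\frac{2C_1E}{\phi\varepsilon^2}+\log\frac{E}{c_1\phi^2\varepsilon^2},$$
and (i) follows from $\log z\le z$.

(ii) Now $g_k$ and $s_k$ are bounded, and
$$\|d_{k+1}\|\le\|g_{k+1}\|+\tfrac12\|d_k\|+C_1K\|s_k\|.$$
So $d_k$ is bounded. By (5.1), $c_1^2\|g_k\|^4\le(d_k^Ty_k)^2\le K\|d_k\|^2s_k^Ty_k$, which is summable by (4.3). □

### 5.2. Unbounded parameters

Gilbert and Nocedal [7] observed that, when $\beta_k\ge0$, the directions of a nonconvergent run change slowly. The next lemma adapts this idea to parameters of either sign.

**Lemma 5.1.** *Suppose that Assumption 1 holds and $\liminf\|g_k\|>0$. Then $\|d_k\|\to\infty$ and $a_k$ is bounded. There are indices $k_i\to\infty$ such that, for every $j\ge0$,*
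$$(x,g,y,a,w,\beta)_{k_i+j}\to(p_j,\bar g_j,\bar y_j,\bar a_j,\bar w_j,\bar\beta_j),\qquad \alpha_{k_i+j}\|d_{k_i}\|\to\bar\alpha_j,\qquad \frac{d_{k_i}}{\|d_{k_i}\|}\to u.$$
*With $P_0=1$ and $P_j=\bar\beta_0\cdots\bar\beta_{j-1}$, the limits satisfy*
$$|P_j|\ge1,\quad 0<\bar\alpha_j\le\operatorname{diam}S,\quad p_{j+1}-p_j=\bar\alpha_jP_ju,\quad f(p_j)=f(p_0),\quad \bar g_j^Tu=0.$$

*Proof.* By Theorem 4.1, $a_k$ and $d_k^Ty_k$ are bounded away from zero, so $\alpha_k\to0$ by (4.3). If $d_k$ were bounded along a subsequence, then along it $s_k\to0$. Uniform continuity of $\nabla f$ on $S$ would give $y_k\to0$ and $d_k^Ty_k\to0$, which is impossible. Thus $\|d_k\|\to\infty$.

Lemma 4.1 and (4.2) give
$$|\beta_k|\,d_k^Ty_k\le\|g_{k+1}\|\|y_k\|+\hat\sigma\big(\Theta\|y_k\|^2+Ts_k^Ty_k\big). \tag{5.2}$$
Hence $\beta_k$ is bounded, and so is $a_k$ by (3.4).

There are infinitely many $k_i$ such that $\|d_k\|\ge\|d_{k_i}\|$ for all $k\ge k_i$. A diagonal subsequence makes $d_{k_i}/\|d_{k_i}\|$ and all the tuples $(x,g,y,a,w,\beta)_{k_i+j}$ converge. By (3.1) and induction, $d_{k_i+j}/\|d_{k_i}\|\to P_ju$, so $|P_j|\ge1$.

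In particular, $\bar\beta_j\ne0$. By (5.2) and (4.3), $\bar y_j\ne0$, and hence $p_{j+1}\ne p_j$. Passing to the limit in $s_k=\alpha_kd_k$ shows that $\bar\alpha_j=\|p_{j+1}-p_j\|/|P_j|$ and $p_{j+1}-p_j=\bar\alpha_jP_ju$. Finally, $f(x_k)$ converges and $a_k/\|d_k\|\to0$, which gives the last two identities. □

**Theorem 5.2.** *Let $f$ be a polynomial of degree at most four satisfying Assumption 1. Suppose that either*
$$\Theta\le4,\qquad\text{or}\qquad \sigma\le\frac13\ \text{ and }\ \Theta\le\frac{1+\sigma}{\sigma(1-\sigma)}.$$
*Then Algorithm 1 satisfies $\liminf\|g_k\|=0$.*

*Proof.* Assume the contrary and apply Lemma 5.1. Each $p_j$ gives a multiple zero of the nonzero polynomial $f(p_0+\tau u)-f(p_0)$. Hence the $p_j$ alternate between two points, and both zeros are exactly double. It follows that
$$u^T\nabla^2f(p_j)u\ne0,\qquad \bar\beta_j<0,\qquad \bar\alpha_j=|\bar\beta_j|\,\bar\alpha_{j+1}. \tag{5.3}$$
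Put $\kappa=\bar g_0^T\bar g_1$, $Y=\|\bar g_1-\bar g_0\|^2$ and $e_j=\|\bar g_j\|^2-\|\bar g_{j+1}\|^2$. Note that $e_{j+1}=-e_j$.

*Step 1: a consequence of the CG formula.* If $\beta_k<0$, then $r_k>0$ by (4.1), and $a_{k+1}>\|g_{k+1}\|^2$ by (3.4). Therefore, for $j\ge1$ and large $i$, iteration $k_i+j$ uses the second branch.

Let $N_j$ be the limit of $-\beta_kd_k^Ty_k$ along $k=k_i+j$. For $j\ge1$, relations (3.4), (4.1)–(4.3) and (5.3) give
$$N_j\le\Theta\bar w_jY-(\|\bar g_{j+1}\|^2-\kappa)_+,\qquad \bar a_{j+1}=\|\bar g_{j+1}\|^2+\bar w_jN_j,\qquad \bar\alpha_j\bar a_j=\bar\alpha_{j+1}(1-\bar w_j)N_j.$$
Here $0\le\bar w_j\le W:=\sigma/(1+\sigma)<1/2$. Thus
$$\bar\alpha_j\bar a_j-\bar\alpha_{j+1}\bar a_{j+1}=\bar\alpha_{j+1}\big[(1-2\bar w_j)N_j-\|\bar g_{j+1}\|^2\big].$$

If $\Theta\le4$, then $(1-2\bar w_j)N_j\le\Theta Y/8\le Y/2$, so the bracket is at most $e_j/2-\kappa$.

Under the other hypothesis, $W\le1/4$ and $\Theta W(1-2W)\le1-W$. For $b\ge0$, the function $w\mapsto(1-2w)(\Theta wY-b)$ is nondecreasing on $[0,1/4]$. So the bracket is at most
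$$(1-W)Y-(1-2W)(\|\bar g_{j+1}\|^2-\kappa)-\|\bar g_{j+1}\|^2=(1-W)e_j-\kappa.$$

In both cases there is a constant $\lambda>0$ such that
$$\bar\alpha_j\bar a_j-\bar\alpha_{j+1}\bar a_{j+1}\le\bar\alpha_{j+1}(\lambda e_j-\kappa),\qquad j\ge1. \tag{5.4}$$

*Step 2: the decrease over two iterations.* Fix $j\ge0$, and let $k=k_i+j$, $\epsilon_i=1/\|d_{k_i}\|$ and $\hat u=d_k/\|d_k\|$. Then $\hat u\to\pm u$. By (3.1), there is a scalar $\vartheta$ such that
$$x_{k+2}-x_k=-\alpha_{k+1}g_{k+1}+\vartheta\hat u. \tag{5.5}$$
Both $g_k^Td_k=-a_k$ and $g_{k+2}^Td_k=(r_{k+1}a_{k+1}+g_{k+2}^Tg_{k+1})/\beta_k$ are bounded as $i\to\infty$. Hence
$$\hat u^TH(x_{k+2}-x_k)=\hat u^T(g_{k+2}-g_k)=O(\epsilon_i),$$
where $H$ is the mean of $\nabla^2f$ over the segment $[x_k,x_{k+2}]$.

Since $H\to\nabla^2f(p_j)$ and $\alpha_{k+1}=O(\epsilon_i)$, relations (5.3) and (5.5) imply $\vartheta=O(\epsilon_i)$. The mean value theorem, (5.5) and $\bar g_j^Tu=0$ now give
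$$\epsilon_i^{-1}\big(f(x_k)-f(x_{k+2})\big)\to\kappa\bar\alpha_{j+1}.$$
The positive numbers $\epsilon_i^{-1}(f(x_k)-f(x_{k+1}))$ are therefore bounded. Along a further diagonal subsequence they converge to limits $\Delta_j$, and
$$\Delta_j\ge\delta\bar\alpha_j\bar a_j>0,\qquad \Delta_j+\Delta_{j+1}=\kappa\bar\alpha_{j+1}. \tag{5.6}$$
In particular, $\kappa>0$.

*Step 3: an increasing quantity.* For $j\ge1$, define $G_j=\bar\alpha_j\bar a_j-\lambda e_j\Delta_j/\kappa$. By (5.4) and (5.6),
$$G_{j+1}-G_j\ge\kappa\bar\alpha_{j+1}>0.$$
One of $e_1,e_2$ is nonpositive, so $G_1>0$ or $G_2>0$. In either case $G_2>0$.

Since $\Delta_j\le\kappa\bar\alpha_j$ and $\bar a_j$ is bounded, we have $G_j\le C\bar\alpha_j$ for a constant $C$. Hence $G_{j+1}-G_j\ge\kappa G_2/C$ for $j\ge2$, and $G_j\to\infty$. This contradicts $G_j\le C\operatorname{diam}S$. □

**Corollary 5.1.** *On a polynomial of degree at most four satisfying Assumption 1, the untruncated Dai-Kou method with steps (3.2) satisfies $\liminf\|g_k\|=0$. So does the untruncated Hager-Zhang method if $\sigma\le1/3$.*

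*Proof.* For these methods, $\beta_kd_k^Ty_k=g_{k+1}^Ty_k-\theta w_k\|y_k\|^2$. Sufficient descent follows as in Case (iii) of Theorem 4.1, and (5.2) holds. These are the only properties of $\beta_k$ used in Lemma 5.1, so a failing run satisfies (5.3). The limits of $\beta_kd_k^Ty_k$ for $j=0,1$ are then both negative. However, their sum is $(1-\theta(\bar w_0+\bar w_1))Y\ge0$. □

For higher degrees, the tangency index controls the attainable accuracy.

**Theorem 5.3.** *Suppose that Assumption 1 holds and that the tangency index is at most an integer $\ell\ge1$. Then Algorithm 1 satisfies*
$$\liminf_{k\to\infty}\|g_k\|\le36\Big(\frac{\Theta\sigma}{1-\sigma}\Big)^{1/\lceil\ell/2\rceil}\limsup_{k\to\infty}\|g_k\|. \tag{5.7}$$
*For a polynomial of degree at most $p$, with $p$ even, this holds with the exponent $1/\lceil p/4\rceil$.*

*Proof.* We may assume that $\liminf\|g_k\|>0$. Put $Q=\limsup\|g_k\|/\liminf\|g_k\|$, $\nu=\Theta\hat\sigma$ and $m=\lceil\ell/2\rceil$. We must prove that $\nu(36Q)^m\ge1$. This is clear if $\nu Q\ge1$, so assume $\nu Q<1$.

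Apply Lemma 5.1, and set $\chi_j=\|\bar g_{j+1}\|/\|\bar g_j\|\in[1/Q,Q]$ and $\hat\chi_j=\max\{1,\chi_j\}$. Then $\|\bar y_j\|\le2\hat\chi_j\|\bar g_j\|$ and $\nu\hat\chi_j\le\chi_j$. Passing to the limit in (4.1), with Lemma 4.1, (4.2) and (4.3), gives
$$-4\nu\hat\chi_j^2\le\bar\beta_j\le2\chi_j\hat\chi_j+4\nu\hat\chi_j^2\le6\chi_j\hat\chi_j. \tag{5.8}$$
Moreover, $\hat\chi_j\hat\chi_{j+1}\le Q$, because this product is either $1$ or a ratio of two of the norms $\|\bar g_i\|$.

Split the indices $j\ge0$ into consecutive blocks, ending a block whenever $\bar\beta_j<0$. Within a block the $P_j$ have one sign, so the points $p_j$ move strictly monotonically along the line. There are at most $\ell$ distinct points $p_j$. Thus every block has the form $J=\{s,\dots,s+L-1\}$ with $L\le\ell-1$.

Put $\Pi=\prod_{j\in J}\chi_j=\|\bar g_{s+L}\|/\|\bar g_s\|$. If $\chi_{s+L-1}\ge1$, then (5.8) yields
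$$\prod_{j\in J}|\bar\beta_j|\le6^L\nu\,\Pi\prod_{j\in J}\hat\chi_j\le6^L\nu\,\Pi\,Q^{\lceil L/2\rceil}.$$
If $\chi_{s+L-1}<1$, it yields
$$\prod_{j\in J}|\bar\beta_j|\le6^L\nu\,\frac{\Pi}{\chi_{s+L-1}}\prod_{j=s}^{s+L-2}\hat\chi_j\le6^L\nu\,\Pi\,Q^{1+\lceil(L-1)/2\rceil}.$$
Both bounds are at most $\nu(36Q)^m\Pi$.

Multiply these bounds over the first $N$ blocks. The factors $\Pi$ telescope and $|P_j|\ge1$, so $1\le(\nu(36Q)^m)^NQ$. Letting $N\to\infty$ proves (5.7). The last assertion follows from Lemma 2.1. □

The estimate (5.7) is informative when $\Theta\sigma$ is small. By Lemma 2.1, it applies with some finite $\ell$ to the regularized sigmoid networks of Section 2.

## 6. Sharpness on polynomial test functions

In this section $t_k$ is given by (3.3), and $\mu\ge0$ and $\varsigma\ge1$ are arbitrary. The idea of a run that approaches a nonstationary cycle geometrically is due to Powell [12]. For BFGS, Dai [2] and Mascarenhas [9] prescribed such orbits and interpolated an objective through them; see also Diao [6]. Dai's objective is a polynomial that is unbounded below. To obtain coercive polynomials of small degree, we prescribe only the limiting orbit and recover a true run by a fixed point argument.

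### 6.1. Realization of a model orbit

For vectors $g_k$ and numbers $r_k\ge0$, define $y_k,w_k,\Phi_k,\rho_k$ as before, and set
$$M_k=(g_{k+1}^Ty_k)_+-\theta w_k\|y_k\|^2,\qquad a_{k+1}=\|g_{k+1}\|^2-w_kM_k\qquad(k\ge0), \tag{6.1}$$
$$\beta_k=\begin{cases}\dfrac{M_k}{(1+r_k)a_k},&r_k>0,\\[3mm] \dfrac{\|g_{k+1}\|^2-(\Phi_k)_+}{\rho_k\max\{\|g_k\|^2,a_k\}},&r_k=0,\end{cases}\qquad(k\ge1). \tag{6.2}$$
As in Theorem 4.1, $a_{k+1}\ge(1-\frac1{4\theta})\|g_{k+1}\|^2$.

A *model* consists of the following data:

- $\ell\ge2$ distinct real nodes, and a nonzero vector $A(\xi)\in\mathbb R^2$ at each node $\xi$;
- a zero $\xi_0$ of $\omega'$, where $\omega$ is the monic polynomial of degree $\ell$ vanishing at the nodes;
- eventually periodic sequences of nodes $(\xi_k)_{k\ge1}$ and of numbers $(r_k)_{k\ge0}$ in $[0,\sigma]$;
- a sign $P_1=\pm1$.

Put $\bar g_0=0$ and $\bar g_k=A(\xi_k)$ for $k\ge1$. Let $\bar M_k,\bar a_k,\bar\beta_k$ be given by (6.1)–(6.2) for these vectors. For $k\ge1$, set
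$$P_{k+1}=\bar\beta_kP_k,\qquad \bar\alpha_k=\frac{\xi_{k+1}-\xi_k}{P_k},\qquad F_k=\sum_{i>k}\frac{(\xi_k-\xi_i)\,\bar g_k^T\bar g_i}{P_i}. \tag{6.3}$$
The model is *admissible* if the following hold for all $k\ge1$:

- **(M1)** $(1+r_k)\bar a_k>\|\bar g_k\|^2$ whenever $r_k>0$.
- **(M2)** $\bar\beta_k\ne0$, the product of the $|\bar\beta_k|$ over an eventual period exceeds $1$, $\bar\alpha_k>0$, and $(\xi_1-\xi_0)\bar M_0P_1>0$.
- **(M3)** $F_k-F_{k+1}>\delta\bar\alpha_k\bar a_k$.

Under (M2), the series in (6.3) converge, and the ratios $(F_k-F_{k+1})/(\bar\alpha_k\bar a_k)$ take only finitely many values.

**Lemma 6.1.** *For every admissible model there are a coercive polynomial of degree $2\ell$ on $\mathbb R^3$ and an infinite run of Algorithm 1 on it such that $g_k-(0,\bar g_k)\to0$.*

*Proof.* Extend $A$ by interpolation to a polynomial map of degree at most $\ell$ with $A(\xi_0)=0$. For $c\in\mathbb R^2$, define
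$$f_c(\tau,z)=\omega(\tau)^2+z^T\big(A(\tau)+\omega(\tau)c\big)+\|z\|^4,\qquad(\tau,z)\in\mathbb R\times\mathbb R^2.$$
This polynomial has degree $2\ell$ and is coercive by Young's inequality. The zeros of $\omega$ and $\omega'$ are simple and interlace. Hence $\omega(\xi_0)\ne0$, and every $\xi_k$, $k\ge0$, is a nondegenerate critical point of $\omega^2$.

Put $\lambda_0=1$ and $\lambda_k=1/|P_k|$ for $k\ge1$. By (M2), $\lambda_k$ lies between two positive multiples of a decreasing geometric sequence. For small $\eta>0$, let $\mathcal K$ be the set of all $(c,x_0,x_1,\dots)$, with $x_k=(\tau_k,z_k)$, such that
$$\|c\|\le\sqrt\eta,\qquad\|x_k-(\xi_k,0)\|\le\sqrt{\eta\lambda_k}.$$
This set is convex and compact in the product topology. We construct a map from $\mathcal K$ to itself. The constants in $O(\cdot)$ below depend only on the model.

*Step 1: directions and step sizes.* Given a point of $\mathcal K$, put
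$$g_k=\nabla f_c(x_k)=(0,\bar g_k)+O(\sqrt{\eta\lambda_k}).$$
Define $M_k,a_k,\beta_k$ by (6.1)–(6.2), with the prescribed $r_k$. These formulas are locally Lipschitz near the finitely many configurations of the model. So $\beta_k=\bar\beta_k+O(\sqrt{\eta\lambda_k})$ for $k\ge1$. Since $\sum\sqrt{\lambda_k}<\infty$,
$$\tilde P_k:=P_1\beta_1\cdots\beta_{k-1}=P_k\big(1+O(\sqrt\eta)\big).$$
Define
$$d_k=\tilde P_k\Big((\eta^{-1},0)+\sum_{i>k}\frac{g_i}{\tilde P_i}\Big)\quad(k\ge1),\qquad d_0=\frac{M_0}{1+r_0}\,\frac{d_1+g_1}{\|d_1+g_1\|^2},$$
and put $a_0=\|d_0\|^2$ and $\beta_0=M_0/((1+r_0)a_0)$. Then $d_{k+1}=-g_{k+1}+\beta_kd_k$ for all $k\ge0$.

Write $d_k=(u_k,v_k)\in\mathbb R\times\mathbb R^2$ and set $\alpha_k=(\tau_{k+1}-\tau_k)/u_k$. For $k\ge1$,
$$u_k=\frac{P_k}{\eta}\big(1+O(\sqrt\eta)\big),\qquad v_k=P_k\sum_{i>k}\frac{\bar g_i}{P_i}+O(\sqrt\eta),\qquad \alpha_k=\eta\bar\alpha_k\big(1+O(\sqrt\eta)\big). \tag{6.4}$$
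In particular, $v_k=O(1)$. For $k=0$,
$$u_0=\frac{\eta\bar M_0P_1}{1+r_0}\big(1+O(\sqrt\eta)\big),\qquad v_0=O(\eta^2),\qquad\alpha_0=O(\eta^{-1}).$$
By (M2), every $\alpha_k$ is positive.

*Step 2: the map.* For $k\ge0$, set
$$z_k^*=-\sum_{i\ge k}\alpha_iv_i,\qquad h_0=-u_0,\qquad h_{k+1}=\frac{r_ka_k-v_k^T\nabla_zf_c(x_{k+1})}{u_k}.$$
By Step 1, $z_k^*$ and $h_k$ are $O(\eta\lambda_k)$. Let $\tau_k^*$ be the unique solution near $\xi_k$ of
$$(\omega^2)'(\tau_k^*)=h_k-(z_k^*)^T\big(A'(\tau_k)+\omega'(\tau_k)c\big).$$
Then $\tau_k^*=\xi_k+O(\eta\lambda_k)$. Finally, define $c^*$ by
$$A(\tau_0^*)+\omega(\tau_0^*)c^*+4\|z_0^*\|^2z_0^*=-v_0,$$
so that $c^*=O(\eta)$.

For small $\eta$, the starred point lies in $\mathcal K$. Each of its coordinates is continuous on $\mathcal K$, because all the series converge uniformly. By the Schauder-Tychonoff theorem, a continuous self-map of a nonempty compact convex subset of a Hausdorff locally convex space has a fixed point.

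*Step 3: a fixed point is a run.* At a fixed point, the defining equations give
$$x_{k+1}=x_k+\alpha_kd_k,\qquad g_0=-d_0,\qquad g_{k+1}^Td_k=r_ka_k.$$
Hence $-g_0^Td_0=a_0$ and $-g_{k+1}^Td_{k+1}=\|g_{k+1}\|^2-\beta_kr_ka_k=a_{k+1}$. So $a_k$ and $r_k$ have their meaning from Section 3, and the second condition in (3.2) holds.

For $k\ge1$ and small $\eta$, condition (M1) shows that (6.2) agrees with (4.1). If $r_0>0$, iteration $0$ uses the second branch, which gives our $\beta_0$. If $r_0=0$, then $g_1^Tg_0=0$, and the first branch gives $\|g_1\|^2/\|g_0\|^2=M_0/a_0=\beta_0$.

It remains to check the first condition in (3.2). For $k\ge1$, substituting (6.4) into $z_k=-\sum_{i\ge k}\alpha_iv_i$ and exchanging the sums gives
$$z_k=\eta\sum_{i>k}\frac{(\xi_k-\xi_i)\bar g_i}{P_i}+O(\eta^{3/2}\lambda_k).$$
Since $\tau_k-\xi_k=O(\eta\lambda_k)$, we obtain $f_c(x_k)=\eta F_k+O(\eta^{3/2}\lambda_k)$. Therefore
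$$\frac{f_c(x_k)-f_c(x_{k+1})}{\alpha_ka_k}=\frac{F_k-F_{k+1}}{\bar\alpha_k\bar a_k}+O(\sqrt\eta).$$
By (M3), this exceeds $\delta$ for all $k\ge1$ when $\eta$ is small. For $k=0$, we have $f_c(x_0)-f_c(x_1)\to\omega(\xi_0)^2>0$ as $\eta\to0$, while $\alpha_0a_0=O(\eta)$. □

### 6.2. The test functions

**Theorem 6.1.** *Consider Algorithm 1 with the parameter (3.3).*

*(i) If $\theta>(1+\sigma)/(\sigma(1-\sigma))$, then for every sufficiently small $\delta$ there is a run on a coercive quartic in three variables with $\|g_k\|\to1$.*

*(ii) For all $\theta>1/4$ and $0<\delta<\sigma<1$ with $\delta<1/3$, there is a run on a coercive polynomial of degree six in three variables with $\liminf\|g_k\|=1$.*

*(iii) For every even $p\ge6$ there are $\sigma_0,C>0$, depending only on $p,\theta,\varsigma$, with the following property. Whenever $0<\delta<\sigma\le\sigma_0$, some run on a coercive polynomial of degree at most $p$ in three variables satisfies*
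$$\liminf\|g_k\|\ge C\sigma^{1/\lceil p/4\rceil}\limsup\|g_k\|>0.$$

*Proof.* By Lemma 6.1, it suffices to exhibit admissible models.

*Part (i).* Take the nodes $\pm1$, and let $A(\pm1)$ be unit vectors with a small inner product $\kappa>0$. Set $\xi_0=0$, $\xi_k=(-1)^{k+1}$ for $k\ge1$, $P_1=-1$, and $r_k=\sigma$ for all $k$.

With $w=\sigma/(1+\sigma)$, the hypothesis reads $\theta w>1/(1-\sigma)$. Hence $\bar M_0=1-\theta w<0$, and $\bar M_k=-N$ for $k\ge1$, where $N=(1-\kappa)(2\theta w-1)>0$. So $\bar a_k>1$ and $\bar\beta_k<0$ for all $k\ge1$. For $k\ge2$,
$$|\bar\beta_k|=B:=\frac{N}{1+\sigma+\sigma N}.$$
For small $\kappa$ we have $N>(1+\sigma)/(1-\sigma)$, that is, $B>1$. Thus (M1) and (M2) hold. Moreover,
$$F_k=\frac{2\kappa}{(1-B^{-2})|P_{k+1}|}$$
is strictly decreasing, so (M3) holds for small $\delta$.

*Parts (ii) and (iii): the model.* Fix $q\ge1$ and put $h=1/(q+6)$. Take the $2q+1$ nodes
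$$\zeta_0=-1,\qquad\zeta_j=(j-q)h\quad(0<j<2q),\qquad\zeta_{2q}=1,$$
and set
$$A(\zeta_j)=\begin{cases}(1,0),&j\in\{0,2q\}\quad\text{(end nodes)},\\(1,R),&j\text{ odd}\quad\text{(high nodes)},\\(1+h,-1),&\text{otherwise}\quad\text{(low nodes)}.\end{cases}$$
Let $\xi_1,\xi_2,\dots$ be the back-and-forth sequence $\zeta_1,\dots,\zeta_{2q},\zeta_{2q-1},\dots,\zeta_0,\zeta_1,\dots$. Let $\xi_0$ be the zero of $\omega'$ in $(\zeta_0,\zeta_1)$, and let $P_1=1$. Put $r_k=0$ for even $k$ and $r_k=r\in(0,\sigma]$ for odd $k$. Define $R>0$ by
$$\theta r\,b^{q-1}R^{q+1}=2,\qquad b=\frac1{1+(1+h)^2+\varsigma}. \tag{6.5}$$
We examine this model as $r\to0$. Then $R\to\infty$ and $rR\to0$. If $q\ge2$, also $rR^2\to0$.

*Conditions (M1) and (M2).* At high nodes $\bar a_k=\|\bar g_k\|^2$, which gives (M1). At the other nodes $\bar a_k=\|\bar g_k\|^2+o(1)$. Formula (6.2) yields:

| Step | end → high | high → low | low → high | high → end |
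|---|---|---|---|---|
| $\bar\beta_k\sim$ | $R^2$ | $R^{-1}$ | $bR^2$ | $-\theta r$ |

Call a passage from one end node to the other a *sweep*. The sign of $P_k$ changes exactly at end nodes. By (6.5), the product of the $\bar\beta_k$ over a sweep tends to $-2$. Since $\bar M_0>0$ and $\xi_1>\xi_0$, condition (M2) holds for small $r$.

*Condition (M3).* All sweeps agree up to reflection and scaling of $P$, except that the first lacks its initial node. So it suffices to consider one sweep from left to right, with positions $j=0,\dots,2q$, normalized by $P=1$ at position $0$.

Then $P\sim R^2$ at position $1$. If $q\ge2$, then $P\sim R$ at position $2$. At the remaining high and low nodes, $P$ has order at least $R^3$ and $R^2$, respectively. The $s$-th later sweep repeats these values with a factor tending to $(-2)^s$. We may therefore pass to the limit term by term in (6.3). For $k$ at position $j$, only the following terms survive.

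- The later end nodes contribute the first coordinate of $\bar g_k$ multiplied by
$$\sum_{s\ge1}\frac{\zeta_j-(-1)^{s+1}}{(-2)^s}=1-\frac{\zeta_j}3.$$
- If $q\ge2$ and $j$ is odd, positions $1$ and $2$ of the $s$-th later sweep together contribute $h2^{-s}$. These contributions sum to $h$. If $q=1$, the terms pairing two high nodes vanish, since there is only one high node.
- If $q\ge2$ and $j=1$, position $2$ of the current sweep contributes another $h$.

For $q=1$, the limits of $F$ at positions $0,1,2$ are $4/3$, $1$, $2/3$, and $\bar\alpha_k\bar a_k\to1$ for both steps. Thus (M3) holds for any fixed $\delta<1/3$ when $r$ is small. This proves (ii).

For $q\ge2$, the limits of $F$ are:

| Position | $0$ | $1$ | even $j$, $0<j<2q$ | odd $j\ge3$ | $2q$ |
|---|---|---|---|---|---|
| $\lim F$ | $\frac43$ | $1+2h-\frac{\zeta_1}3$ | $1+h-\frac{(1+h)\zeta_j}3$ | $1+h-\frac{\zeta_j}3$ | $\frac23$ |

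These values decrease strictly in $j$. Indeed, $(q+5)h<1$, consecutive interior nodes are $h$ apart, and $|h\zeta_j|<h$ at each of them. The products $\bar\alpha_k\bar a_k$ stay bounded over the sweep. Hence, for every $q\ge1$, condition (M3) holds for all $r$ and $\delta$ below a positive constant depending only on $q,\theta,\varsigma$.

For (iii), take $q=\lceil p/4\rceil-1$ and $r=\sigma$. The polynomial has degree $4q+2\le p$, and the run has $\liminf\|g_k\|=1$ and $\limsup\|g_k\|=\sqrt{1+R^2}$. By (6.5), $R$ is a constant multiple of $\sigma^{-1/(q+1)}$. □

Part (ii) includes the settings $\theta=1$, $\mu=1$, $\varsigma=2$, $\sigma=0.1$ and $\delta\in\{10^{-2},10^{-3}\}$ of [10]. A coercive polynomial satisfies both assumptions of that paper. Under (3.3), multiplying $f$ by a positive constant preserves the admissible sequences of iterates, so a positive stopping tolerance does not remove the failure.

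## 7. Conclusions

With a bounded Dai-Liao parameter, hDL⁺ reaches $\|g_k\|<\varepsilon$ in $O(\varepsilon^{-2})$ iterations on every $C^1$ function that is bounded below. If the level set is also bounded, its gradients tend to zero.

With the parameter (3.3) and a polynomial objective with a bounded level set, the outcome depends on the degree. On quartics, the exact threshold for $\sigma\le1/3$, taken over all Armijo constants, is $\theta=(1+\sigma)/(\sigma(1-\sigma))$. For even degree $p\ge6$, the worst ratio $\liminf\|g_k\|/\limsup\|g_k\|$ has order $\sigma^{1/\lceil p/4\rceil}$ as $\sigma\to0$.

Two questions remain open. For $\sigma>1/3$, our results place the quartic threshold between $4$ and $6$ without determining it. Also, the examples use the freedom in Algorithm 1 to accept any strong Wolfe step, so they do not decide the behavior of a particular line search implementation.
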